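# Fast Beliefs, Slow Profits: Lower Bounds for Learning from Past Negotiations

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many past negotiations sellers must observe before they earn what an informed seller would. We use the model of Ambrus *et al.* (2025): the seller makes all offers, the lowest valuation is positive, and densities are bounded above and away from zero. Suppose an informed seller needs $T$ offers. We show that a small error $\eta$ in beliefs moves equilibrium profit by at most a multiple of $\eta^{2^{1-T}}$, and that piecewise constant densities attain this exponent. For every discount factor and all large $T$, we construct two stochastically ordered distributions, with smooth densities and a small lowest valuation, such that the informed seller needs at most $T$ offers and beliefs converge exponentially at a rate independent of $T$. Yet profit stays a fixed percentage above its informed level for order $2^T$ negotiations. With a one-parameter ordered family, the delay is doubly exponential in $T$. With sufficiently patient players, the excess profit can be made arbitrarily close to $\sqrt2-1$, or about 41 percent.

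## 1 Introduction

Ambrus, de Groot, Lu, Mueller, Rablen & Shortland (2025), henceforth AGLMRS, document that ransoms paid to Somali pirates rose sharply and then levelled off. They explain this with a model in which successive sellers infer the distribution of buyers' valuations from earlier negotiations. For a finite family of stochastically ordered distributions, they give a condition under which beliefs converge to the truth. They conclude that, generically, offers and profits converge to their informed levels. No rate is given. Since their sample has 138 negotiations, it matters whether profits converge about as fast as beliefs.

In this paper, we show that profits can converge exponentially more slowly. The relevant parameter is the number $T$ of offers that an informed seller needs to reach the lowest type.

We first determine the worst-case sensitivity of equilibrium profit to beliefs. Profit is Hölder continuous, with local exponent $2^{1-T}$, and this exponent cannot be raised for densities bounded above and away from zero.

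As a second step, we turn this sensitivity into lower bounds on learning. Our examples satisfy the assumptions of AGLMRS, with density bounds independent of $T$ and a lowest valuation that shrinks as $T$ grows. With two candidate distributions, beliefs become accurate after a number of negotiations that does not depend on $T$, but profit needs order $2^T$ negotiations. With a segment of candidates, it needs $\exp(c2^T)$. The latter bound also applies to an econometrician who observes valuations directly and wants to estimate the informed profit.

Finally, we show that the error can be large. With patient players, profit can remain near $\sqrt2$ times its informed level throughout these periods.

The cause is the seller's lack of commitment. A small change in beliefs can make a slightly higher future offer credible. The gain to the seller at that future date is of second order in the price change. Today's buyer, however, pays more by a first-order amount. Each earlier round therefore replaces the size of the disturbance by its square root.

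## 2 Related Literature

The closest work is AGLMRS. Their Propositions 1 and 3 concern beliefs, and their Proposition 2 and Corollary 1 concern offers and profits. Their proof of Proposition 2 compares offer sequences as if the seller could choose freely among them, which would make equilibrium profit Lipschitz in beliefs. Our Proposition 2 shows that it is not: the set of credible sequences moves with beliefs. Convergence of beliefs does still imply convergence of profits, by our Corollary 1.

For a single negotiation, we rely on Fudenberg, Levine & Tirole (1985) and Gul, Sonnenschein & Wilson (1986). Lemma 1 is a version of their finite-termination argument. Ausubel & Deneckere (1989) pass to limits of equilibria along approximating demand curves. We know of no earlier rate for such approximations.

Far from its lowest type, our benchmark approaches the linear equilibrium of Stokey (1981) and Sobel & Takahashi (1983). Gul *et al.* show that, when the lowest valuation is zero, this equilibrium coexists with discontinuous ones. Discontinuous policies also arise under time-inconsistent preferences (Krusell & Smith, 2003). Here equilibrium profit is unique, and we measure how quickly a discontinuity grows from a small change in the distribution.

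A seller who can commit to a price faces no such instability; see Hanneke *et al.* (2026) for learning rates in that problem. Harrison, Keskin & Zeevi (2012) show that myopic pricing can stall at an uninformative price. In our examples every negotiation is informative.

The square-root relation between errors in a convex function and errors in its slope is classical (Brøndsted & Rockafellar, 1965). Iterated square roots also appear in the error bounds of Sturm (2000).

## 3 The Model

Let $\delta\in(0,1)$ be the common discount factor and $\varepsilon=1-\delta$. Normalize the highest valuation to 1. Let $\mathcal D$ be the set of distributions on $[\underline v,1]$, where $\underline v>0$, with densities in $[\underline d,\bar d]$, where $\underline d>0$. We write $\|\cdot\|$ for the supremum distance between c.d.f.s. AGLMRS also require continuous densities, which our learning examples have.

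In negotiation $n=0,1,\dots$, a new seller with zero cost makes offers to a new buyer until one is accepted. Valuations are drawn independently from $F_0$. Sellers share a prior on a family $\mathcal F\subset\mathcal D$ containing $F_0$, and all past negotiations are public. Negotiation $n$ is thus the standard screening game for the posterior mean distribution $\hat F_n$.

We use the following result (Fudenberg *et al.*, 1985; Gul *et al.*, 1986; see also Ausubel, Cramton & Deneckere, 2002). The state $q$ is the mass of remaining types.

**Fact.** *Let $F\in\mathcal D$ and $\phi=F^{-1}$. There is a unique pair $(R,P)$, with $P$ nondecreasing and right-continuous, such that*

$$R(q)=\max_{0\le y\le q}\{(q-y)P(y)+\delta R(y)\},\qquad P(q)=\varepsilon\phi(q)+\delta P(t(q)),\tag{1}$$

*where $t(q)$ is the largest maximizer. In every perfect Bayesian equilibrium, the offers are $P(y),P(t(y)),P(t^2(y)),\dots$ for some maximizer $y$ at $q=1$. An offer $P(y')$ is accepted by the remaining types above $\phi(y')$. The sequence reaches $\underline v$ after finitely many offers.*

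Let $\Pi(F)=R(1)$ be the equilibrium profit. Let $T(F)$ be the least $T$ with $t^T(1)=0$, which is the length of the longest equilibrium offer sequence. Let $\pi_n$ be the expected discounted revenue from seller $n$'s offer sequence under the true distribution $F_0$.

By summation by parts, the revenue from a fixed decreasing offer sequence changes by at most $\|F-G\|$ when $F$ is replaced by $G$. In particular,

$$|\pi_n-\Pi(\hat F_n)|\le\|\hat F_n-F_0\|.\tag{2}$$

## 4 The Speed of Convergence of Profits

Proofs are in the Appendix.

### 4.1 Sensitivity of Profit to Beliefs

**Proposition 1.** *There is $A\ge1$, depending only on $(\delta,\underline v,\underline d,\bar d)$ and at most polynomially on $1/\underline v$, such that for all $F,G\in\mathcal D$, with $T=T(F)$,*

$$|\Pi(G)-\Pi(F)|\le A^T\|G-F\|^{2^{-T}}.$$

*For each $F$ and all $G\in\mathcal D$ sufficiently close to $F$, we also have $T(G)\le T+1$ and*

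$$|\Pi(G)-\Pi(F)|\le25\,(\|G-F\|/\underline d)^{2^{1-T}}.$$

Together with (2), this bounds the profit error for any family and prior.

**Corollary 1.** *With $T=T(F_0)$, we have $|\pi_n-\Pi(F_0)|\le2A^T\|\hat F_n-F_0\|^{2^{-T}}$.*

The local exponent is the best possible.

**Proposition 2.** *For every $\delta$ and $T\ge2$, there are a class $\mathcal D$, a constant $c>0$, and distributions $F$ and $G_i\neq F$ in $\mathcal D$, with piecewise constant densities, such that $T(F)=T$, $G_i\to F$, and*

$$\Pi(G_i)-\Pi(F)\ge c\,\|G_i-F\|^{2^{1-T}}.$$

The proof starts from a distribution whose reservation price function $P$ is linear. Moving a little mass among the lowest types replaces a short arc of $R$ by its chord. A chord of relative length $\omega$ then produces one of relative length of order $\sqrt\omega$ one round earlier.

### 4.2 Two Ordered Distributions

**Proposition 3.** *Fix $\delta$. There are $c,\underline d,\bar d>0$, depending only on $\delta$, with the following property. For all large $T$, there are $\underline v\ge c2^{-T}$ and $F_0,F_1\in\mathcal D$, with polynomial densities $f_0,f_1$, such that*

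$$T(F_0)\le T,\qquad F_1>F_0\text{ on }(\underline v,1),\qquad \underline vf_1(\underline v)<1.$$

*If $\mathcal F=\{F_0,F_1\}$ with equal prior weights and $F_0$ is true, then in every equilibrium:*

*(a) the expected posterior probability of $F_1$ after $n$ negotiations is at most $e^{-cn}$;*

*(b) with probability one, $\pi_n\ge(1+c)\Pi(F_0)$ for all $n\le c2^T$.*

This family meets the hypotheses of Proposition 1 of AGLMRS. The wrong distribution is the pessimistic one, yet a vanishing weight on it raises profit.

The base 2 is exact. By Corollary 1, Jensen's inequality and (a), $O(T^22^T)$ negotiations bring the expected profit error below any fixed tolerance.

### 4.3 A Continuum of Ordered Distributions

Let $F_\alpha=(1-\alpha)F_0+\alpha F_1$. With a uniform prior on $\alpha\in[0,1]$, this family meets the hypotheses of Proposition 3 of AGLMRS.

**Proposition 4.** *The distributions and constants of Proposition 3 can be chosen so that the following also holds. Under the uniform prior, if $F_0$ is true, then in every equilibrium:*

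*(a) $E\|\hat F_n-F_0\|\le c^{-1}\sqrt{(\log n)/n}$ for all $n\ge2$;*

*(b) with probability one, $\pi_n\ge(1+c)\Pi(F_0)$ for all $n\le\exp(c2^T)$.*

*Moreover, no estimator of $\Pi(F_\alpha)$ based on $n\le\exp(c2^T)$ independent valuations has, for every $\alpha$, relative error at most $c/3$ with probability at least $2/3$.*

Here Corollary 1 shows that $\exp(O(T^22^T))$ negotiations suffice.

### 4.4 The Size of the Error

**Proposition 5.** *For every $\xi\in(0,1/4)$ there is $\delta_0<1$ such that, for $\delta>\delta_0$, Propositions 3 and 4 hold with the inequality in (b) replaced by*

$$\left|\frac{\pi_n}{\Pi(F_0)}-\sqrt2\right|\le\xi.$$

*The constants now depend on $\delta$ and $\xi$.*

The growing chords eventually touch. Above that point, the seller is indifferent at each cutoff between making her next offer and skipping it. This sustains higher prices than the linear benchmark does.

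## 5 Scope of the Results

Under the assumptions of AGLMRS, revenue can be nearly constant and beliefs nearly correct for a long time while revenue remains far from its limit. The counterfactual profit under correct beliefs can also be very hard to estimate.

These are worst-case statements. The distributions are finely tuned, and their lowest valuation is exponentially small in $T$. We make no claim that convergence is slow for typical distributions, for lognormal families, or in the Somali data.

## A Appendix

### A.1 The Upper Bound

Let $\sigma(q)=P(t(q))$ and define the affine functions

$$\Lambda_y(x)=(x-y)P(y)+\delta R(y),\qquad \tau_y(x)=R(y)+\sigma(y)(x-y).$$

By (1),

$$\tau_y=\Lambda_{t(y)},\qquad\Lambda_y(x)=\varepsilon\phi(y)(x-y)+\delta\tau_y(x),\tag{3}$$

and both functions are at most $R(x)$ for $x\ge y$. The objective in (1) has increasing differences, so $t$ and $\sigma$ are nondecreasing. Also, $P\le\phi$, and $\sigma=(P-\varepsilon\phi)/\delta$ is right-continuous. The solution on $[0,q]$ depends only on $\phi$ restricted to $[0,q]$, and (1) is invariant to the units of mass and money.

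Put $\mu=\min\{1,\underline v\,\underline d\}$.

**Lemma 1:** If $y>0$ is a maximizer at $q$, then $\phi(y)(q-y)\ge R(q)$ and $q-y\ge\mu$.

*Proof:* By (3), $R(q)\le\varepsilon\phi(y)(q-y)+\delta R(q)$, which gives the first claim. Since $R(q)\ge\underline vq$ and $\phi(y)\le\underline v+y/\underline d$, it follows that $y(q-y)/\underline d\ge\underline vy$. □

**Proof of Proposition 1:** Assume $F\ne G$, and let $\eta=\sup|\phi_F-\phi_G|\le\min\{1,\|F-G\|/\underline d\}$. Extend both quantile functions to $[0,2]$ with slope $1/\bar d$. This leaves the solutions on $[0,1]$ unchanged.

Let $\bar t=\max\{t_F,t_G\}$, and let $m(q)$ be the number of iterations of $\bar t$ that take $q$ to 0. It is finite and nondecreasing in $q$. Put $e_m=25\eta^{2^{2-m}}$, so that $e_{m+1}=5\sqrt{e_m}\ge e_m$.

**Lemma 2:** Suppose $m\ge2$, $e_m\le\mu^2$, $q\le1$ and $m(q)\le m$. For $H,H'\in\{F,G\}$:

(i) $\tau^H_q(x)\le R_{H'}(x)+e_m$ for $x\in[q,2]$;

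(ii) $\sigma_{H'}(q+\rho)\ge\sigma_H(q)-2\rho$ for $\rho\in[\sqrt{e_m},\mu]$.

*Proof:* We first show that (i) implies (ii). Lemma 1 gives $t_{H'}(q+\rho)\le q$, so $\tau^{H'}_{q+\rho}(q)\le R_{H'}(q)$. Using (i) in both directions,

$$\rho\,\sigma_{H'}(q+\rho)\ge R_{H'}(q+\rho)-R_{H'}(q)\ge\rho\,\sigma_H(q)-2e_m.$$

We prove (i) by induction on $m$. Let $y=t_H(q)$, so that $\tau_q^H=\Lambda_y^H$. The case $y=0$ is trivial. If $m=2$, then $\tau_y^F(x)=\tau_y^G(x)=\underline vx$, so $\Lambda_y^H\le\Lambda_y^{H'}+2\eta$ by (3).

For the step from $m$ to $m+1$, note that $m(y)\le m$. Put $\rho=\sqrt{e_m}$ and $y'=y+\rho\le q$. For $x\in[q,2]$, the induction hypothesis gives

$$\tau_{y'}^{H'}(x)\ge\tau_y^H(x)-e_m-4\rho.$$

We also have $\phi_{H'}(y')(x-y')\ge\phi_H(y)(x-y)-\rho-2\eta$. Since $2\eta\le e_m\le\rho$, (3) yields $R_{H'}(x)\ge\Lambda_{y'}^{H'}(x)\ge\Lambda_y^H(x)-5\rho$. □

It remains to bound $m(1)$. Let $q_T=1$ and $q_{j-1}=t_F(q_j)$, so that $q_0=0$. For $1\le j<T$ and $0<\rho\le\mu/2$, optimality of $q_j$ at $q_{j+1}$ gives

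$$(q_{j+1}-q_j-\rho)\,[P_F(q_j+\rho)-P_F(q_j)]\le\rho P_F(q_j)\le\rho.$$

By Lemma 1,

$$\sigma_F(q_j+\rho)-\sigma_F(q_j)\le2\rho/(\delta\mu).\tag{4}$$

Set $B=9\bar d/(\varepsilon\delta\mu)$, $\rho_j=(\mu/2)B^{-j}$ and $r=\sqrt{e_{T+2}}$. Suppose for now that $r\le\rho_T$.

**Claim 1:** Let $0\le j<T$ and $m(q_j+\rho_j)\le j+1$. If $x\le1$ and

$$\sigma_F(x+r)\le\sigma_F(q_{j+1})+4\rho_{j+1}/(\delta\mu),\tag{5}$$

then $\bar t(x)\le q_j+\rho_j$, and hence $m(x)\le j+2$.

*Proof:* Suppose not. Replace $x$ by the last point of its $\bar t$-orbit whose image exceeds $q_j+\rho_j$. This preserves (5), and now $m(x)\le j+3\le T+2$. Write $y=\bar t(x)=t_H(x)>q_j+\rho_j$. Lemma 2(ii), applied at $x$ and at $q_j$, gives

$$\begin{aligned}\sigma_F(x+r)+2r&\ge\sigma_H(x)=\varepsilon\phi_H(y)+\delta\sigma_H(y)\\&\ge\varepsilon[\phi_F(q_j)+\rho_j/\bar d-\eta]+\delta[\sigma_F(q_j)-2r]\\&\ge\sigma_F(q_{j+1})+\varepsilon\rho_j/\bar d-2r.\end{aligned}$$

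With (5), this implies $\varepsilon\rho_j/\bar d\le8\rho_{j+1}/(\delta\mu)$, contrary to the choice of $B$. □

Lemma 1 gives $m(\rho_0)\le1$. By (4), the point $x=q_{j+1}+\rho_{j+1}\le1$ satisfies (5) whenever $j+1<T$. By induction, $m(q_{T-1}+\rho_{T-1})\le T$.

Next, $x=\bar t(1)$ has $x+r\le1$, so it satisfies (5) for $j=T-1$. Hence $m(1)\le T+2$, and Lemma 2(i) gives $|\Pi(F)-\Pi(G)|\le e_{T+2}$.

If instead $r>\rho_T$, then $|\Pi(F)-\Pi(G)|\le1\le e_{T+2}/\rho_T^2$. In both cases the first bound holds with $A=100B^2\mu^{-2}\max\{1,1/\underline d\}$.

Finally, for fixed $F$ and small $\eta$, we have $r\le\rho_T$, and right-continuity of $\sigma_F$ makes $x=1$ satisfy (5) for $j=T-1$. Then $T(G)\le m(1)\le T+1$, and the profit difference is at most $e_{T+1}$. ■

### A.2 The Construction

We now use units in which the lowest valuation is 1, and we index the state by $x=1+{}$(remaining mass). Put $s=\sqrt\varepsilon$.

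**Lemma 3:** Let $\psi$ be a strictly increasing, continuous, piecewise affine quantile function on $[1,\infty)$ with $\psi(1)=1$. Let $V$ be convex with $V(1)=0$ and right tangents $\tau_y^V$. Put $\Lambda_y^V(x)=\varepsilon\psi(y)(x-y)+\delta\tau_y^V(x)$. Suppose that, for every $x<Z$:

(V1) $\Lambda_y^V(x)\le V(x)$ for all $y\le x$;

(V2) $\tau_x^V=\Lambda_y^V$ for some $y\le x$.

Then $V$ is the equilibrium value function on $[1,Z)$.

*Proof:* The function $P(y)=\varepsilon\psi(y)+\delta V'(y+)$ is strictly increasing and right-continuous, and the first equation of (1) holds. The $y$ in (V2) is the largest maximizer, because a larger one would give a steeper line and violate (V1) just to the right of $x$. Thus $V'(x+)=P(t(x))$, which is the second equation. □

**The benchmark.** Let $a_{-1}=a_0=1$, $a_{j+1}=2a_j-\delta a_{j-1}$ and $I_j=[a_j,a_{j+1}]$. In particular, $a_1=1+\varepsilon$ and $a_2=1+3\varepsilon$. Let $t$ equal 1 on $I_0$ and map $I_j$ affinely and increasingly onto $I_{j-1}$ for $j\ge1$. Its slopes satisfy $u_0=0$ and $u_{j+1}=1/(2-\delta u_j)$, so they increase from $u_1=1/2$ to the limit $1/(1+s)$. Define

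$$h(y)=y-\delta t(y),\qquad\phi=h/\varepsilon,\qquad R(x)=\int_1^xt,\qquad\hat y=y+h(y).$$

Then $h$ is concave, $s\le h'\le1$ and $\varepsilon y\le h(y)\le y$. The map $y\mapsto\hat y$ takes $I_j$ affinely onto $I_{j+1}$, so $t(\hat y)=y$.

For $\psi=\phi$ and $V=R$, the lines of Lemma 3 are $\Lambda_y(x)=y(x-y)+\delta R(y)$. Their derivative in $y$ is $x-\hat y$, so the unique maximizer is $t(x)$. By the envelope theorem, the maximum is $R(x)$. Hence $R$ is the value function, $P(y)=y$, and $\Lambda_y$ is the tangent to $R$ at $\hat y$. From now on, $t$, $\phi$, $R$ and $\Lambda$ refer to this benchmark.

**The perturbation.** Let $\Delta(y)=\max\{0,w-|y-y_0|\}$, with support $S$ inside $I_0$. Given an initial state $X\ge a_1$ and $\theta\in[0,1/2]$, define $G_\theta$ by

$$G_\theta\big(\phi(y)/\phi(X)\big)=\frac{y-1-\theta\Delta(y)}{X-1},\qquad1\le y\le X.$$

In the present units, its quantile function is $\psi=\phi+g/\varepsilon$, where $y\mapsto y+g(y)$ is the inverse of $y\mapsto y-\theta\Delta(y)$. The function $g$ is a tent on $S$, with height $b=\theta w$, peak at $y^*=y_0-b$, and slopes at least $2\theta/3$ in absolute value. If $V$ is the value function for $\psi$, then

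$$\Pi(G_\theta)/\Pi(G_0)=V(X)/R(X).$$

For $y\in S$, write $\tilde\Lambda_y(x)=\Lambda_y(x)+g(y)(x-y)$.

The *chord* over $C=[z,z']$, where $a_1\le z<z'$, is the affine function that equals $R$ at $z$ and $z'$. It lies strictly above $R$ inside $C$ and strictly below $R$ outside $C$. Its *relative length* is $\omega=(z'-z)/h(z)$.

**Lemma 4:** Suppose $\theta\in[\sqrt w,1/2]$, $1<y^*\le1+\varepsilon/2$ and

$$(y^*-1)^2\ge b(a_1-y^*).\tag{6}$$

If $w$ is small enough, given $\delta$, then $\ell_1=\tilde\Lambda_{y^*}$ is a chord over an interval $C_1=[z_1,z_1']\subset I_1$, with $z_1=a_1$ if (6) is an equality. Its relative length $\omega_1$ lies between two positive multiples of $\sqrt b$ that depend only on $\delta$. For all $y\in S$, the point $\hat y$ is interior to $C_1$, and $\tilde\Lambda_y\le\max\{R,\ell_1\}$.

*Proof:* For small $w$, we have $y^*-1\ge\sqrt{b\varepsilon/2}>2w$, so $S$ is interior to $I_0$. For $x\in I_1$ and $y\in S$,

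$$\tilde\Lambda_y(x)-R(x)=g(y)(x-y)-(y-t(x))^2.\tag{7}$$

At $y=y^*$, this is nonpositive at $a_1$ by (6), positive at $\widehat{y^*}$, and negative at $a_2$. So $\ell_1$ is a chord. Since $\varepsilon/2\le x-y^*\le3\varepsilon$, the interval $t(C_1)$ extends on each side of $y^*$ by between $\sqrt{b\varepsilon/2}$ and $\sqrt{3b\varepsilon}$. This gives the bounds on $\omega_1$ and shows that $S$ is interior to $t(C_1)$.

For $x\in C_1$, the derivative of (7) in $y$ is $g'(y)(x-y)+O(\sqrt b)$. The first term has size at least $\theta\varepsilon/6$, while $\sqrt b/\theta\le w^{1/4}$. So the derivative has the sign of $g'$, and $\tilde\Lambda_y\le\ell_1$ on $C_1$. The slope $y+g(y)$ of $\tilde\Lambda_y$ lies in $S\subset t(C_1)$, so $\tilde\Lambda_y\le R$ outside $C_1$. □

Now take any chord $\ell$ over $C=[z,z']$. Write $\lambda=z'-z$, $h=h(z)$ and $u=t'(z+)\ge1/2$. Define its *successor* by

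$$\ell^+(x)=h\cdot(x-z)+\delta\ell(x)=\Lambda_z(x)+\delta J(x-z),$$

where $J=\ell'-t(z)\in[u\lambda/2,\lambda/2]$. Since $u\le R''\le1$ to the right of $z$, we have, for $x\ge z$ and $d=x-\hat z$,

$$\tfrac12[\delta u\lambda(d+h)-d^2]\le\ell^+(x)-R(x)\le\tfrac14[2\lambda(d+h)-d^2].\tag{8}$$

The concave function $\ell^+-R$ is therefore negative at $z$, positive at $\hat z$, and eventually negative. So $\ell^+$ is a chord over an interval $C^+$ whose left endpoint $z^+$ lies in $(z,\hat z)$. Let $\omega^+$ be its relative length.

Concavity of $h(\cdot)$ gives, for any $z\le y\le x$ and $u=t'(z+)$,

$$h(y)(x-y)-h(z)(x-z)\le(y-z)\,[(1-\delta u)(x-y)-h(z)].\tag{9}$$

Call $\ell$ *short* if $\omega\le1$ and $3(1-\delta u)\sqrt\omega\le\delta u$.

**Lemma 5:** If $\ell$ is short, then:

(i) $\dfrac{2\sqrt{\delta u}}{2-\delta u}\sqrt\omega\le\omega^+\le4\sqrt\omega$;

(ii) $\ell^+(\hat y)-R(\hat y)\ge\delta\omega h^2/12$ for $y\in C$;

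(iii) $h(y)(x-y)+\delta\ell(x)\le\max\{R(x),\ell^+(x)\}$ for $y\in C$ and $x\ge y$.

If $\omega\le\delta^2/36$, then $\ell$ is short and $C^+$ lies strictly to the right of $C$.

*Proof:* The upper bound in (8) has roots $d=\lambda\pm\sqrt{\lambda^2+2\lambda h}$. For $\omega\le1$, this gives $|C^+|\le4h\sqrt\omega$ and

$$C^+\subset[\hat z-2h\sqrt\omega,\ \hat z+3h\sqrt\omega].$$

The last assertion of the lemma follows, using $u\ge1/2$. The roots of the lower bound in (8) exceed $-h$ and are at least $2h\sqrt{\delta u\omega}$ apart. Since $h\le h(z^+)\le(2-\delta u)h$, we obtain (i).

For (ii), by concavity it suffices to check $y=z$ and $y=z'$. At $y=z$, the difference is $\delta Jh$. At $y=z'$, substituting $R(\widehat{z'})=\Lambda_{z'}(\widehat{z'})$ and $\ell(z')=R(z')$ shows that it equals

$$\delta Jh(z')-\lambda[h(z')-h]\ \ge\ \tfrac12\delta u\lambda h-(1-\delta u)\lambda^2\ \ge\ \tfrac16\delta u\lambda h.$$

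For (iii), up to the right endpoint of $C^+$ we have $x-y\le h(1+3\sqrt\omega)$. By (9) and shortness, the line in (iii) is at most $\ell^+$ there. Its slope is at most $h(z')+\delta t(z')=z'=R'(\widehat{z'})$, and $\widehat{z'}\in C^+$ by (ii). So it stays below $R$ beyond $C^+$. □

Let $\ell_{j+1}=\ell_j^+$, with intervals $C_j=[z_j,z_j']$ and relative lengths $\omega_j$. If $\ell_1,\dots,\ell_{j-1}$ are short, Lemma 5(i) gives

$$(\delta/2)\,\omega_1^{2^{1-j}}\le\omega_j\le16\,\omega_1^{2^{1-j}}.\tag{10}$$

**Lemma 6:** Suppose $\ell_1,\dots,\ell_{k-1}$ are short and $C_1,\dots,C_k$ are disjoint. Let $V=\max\{R,\ell_1,\dots,\ell_k\}$. Then $\Lambda_y^V\le V$ on $[y,\infty)$ for all $y<z_k$, and (V2) holds for all $x<z_k'$. In particular, $V$ is the value function for $\psi$ on $[1,z_k)$.

*Proof:* The inequality follows from Lemma 4 if $y\in S$, and from Lemma 5(iii) if $y\in[z_j,z_j')$. For any other $y$, we have $\Lambda_y^V=\Lambda_y\le R$.

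If $x\in[z_j,z_j')$, then $\tau_x^V=\ell_j$. This equals $\Lambda^V_{y^*}$ for $j=1$ and $\Lambda^V_{z_{j-1}}$ for $j>1$. For any other $x<z_k'$, we have $x<z_k$ and $\tau_x^V=\Lambda_{t(x)}$. By Lemmas 4 and 5(ii), $t(x)$ lies neither in $S$ nor in any $C_j$. Hence $\Lambda_{t(x)}=\Lambda_{t(x)}^V$. □

### A.3 The Lower Bounds

**Proof of Proposition 2:** Take $X=a_T$ and $F=G_0$, so that $T(F)=T$. Take $\theta=1/2$, choose $y^*$ to make (6) an equality, and let $w\to0$. The densities of $G_{1/2}$ are piecewise constant and stay within fixed positive bounds.

By (10), eventually $\omega_1,\dots,\omega_{T+1}\le\delta^2/36$, so Lemma 6 applies with $k=T+1$. Since $a_1\in C_1$, Lemma 5(ii) gives $a_j\in C_j$ for $j\le T$, and

$$V(X)-R(X)\ge\delta\varepsilon^2\omega_{T-1}/12.$$

By (10) and Lemma 4, this is at least a positive multiple of $b^{2^{1-T}}$. Finally, $\|G_{1/2}-F\|=b/(X-1)$. ■

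In the remaining proofs, $y_0=1+\varepsilon/2$, $y_{j+1}=\hat y_j$ and $w=\exp(-2^N)$, with $N$ large. For every $\theta\in[\sqrt w,1/2]$, Lemma 4 applies and gives $w\le\omega_1\le w^{1/4}$. As long as the preceding chords are short, we therefore have $y_j\in C_j$ and

$$(\delta/2)\exp(-2^{N+1-j})\le\omega_j\le16\exp(-2^{N-1-j}).\tag{11}$$

**Proof of Proposition 3:**

*Step 1: a fixed gain.* Choose an integer $n_0$ with $16\exp(-2^{n_0-2})\le\delta^2/36$. Put $j=T-2$, $N=j+n_0$ and $X=y_j$. Then $T(G_0)=T-1$ and $\underline v=1/\phi(X)\ge\varepsilon2^{-T}$. Also, $\underline v\to0$ as $T\to\infty$.

By (11), Lemma 6 applies with $k=j+1$, and $\omega_{j-1}$ is bounded below in terms of $\delta$. We have $X\le2z_{j-1}'\le4z_{j-1}$, so $h(z_{j-1})\ge\varepsilon X/4$. Since $R(X)\le X^2/2$, Lemma 5(ii) gives a constant $c_0=c_0(\delta)>0$ such that

$$\Pi(G_\theta)\ge(1+c_0)\Pi(G_0)\quad\text{for all }\theta\in[\sqrt w,1/2].\tag{12}$$

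*Step 2: an ordered pair.* For $X\ge2$, the density of $G_0$ lies in $[\varepsilon,2/s]$. Set $\underline d=\varepsilon/2$, $\bar d=6/s$ and $\pi_*=\varepsilon/(4\bar d)$.

Choosing the median as the first cutoff in (3) shows that $\Pi\ge\pi_*$ on $\mathcal D$. Once $\underline v<\pi_*$, Lemma 1 shows that, at any belief in $\mathcal D$, the first cutoff valuation and the believed probability of immediate acceptance are both at least $\pi_*$. The first cutoff thus lies in $Q=[\pi_*,1-\pi_*/\bar d]$.

Fix $\kappa\in(0,\pi_*/2)$ and provisionally set

$$F_0=G_0,\qquad F_1=\min\{(1+\kappa)G_{1/2},\ (1+G_0)/2\}.$$

For large $T$, the minimum switches at the valuation $v^*$ with $G_0(v^*)=1/(1+2\kappa)$, and the perturbed valuations lie below both $v^*$ and $\pi_*/2$. Since $w\to0$, we have $F_1>F_0$ on the interior of the support. Moreover,

$$f_0/2\le f_1\le3f_0,\qquad\|F_1-F_0\|\le\kappa,\qquad F_1-F_0\ge2\gamma\text{ on }Q,$$

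where $\gamma>0$ depends only on $\delta$ and $\kappa$.

Below $v^*$, the mixture $F_\alpha=(1-\alpha)F_0+\alpha F_1$ equals $(1+\alpha\kappa)G_\theta$, where

$$\theta=\theta(\alpha)=\frac{\alpha(1+\kappa)}{2(1+\alpha\kappa)}\in[\alpha/2,1/2].$$

Both $F_\alpha$ and $G_\theta$ put mass less than $\pi_*$ above $v^*$, so both first cutoffs lie below $v^*$. The distributions are proportional there, so each such cutoff leads to the same offers under both. Hence

$$|\Pi(F_\alpha)-\Pi(G_\theta)|\le\|F_\alpha-G_\theta\|\le\kappa.$$

*Step 3: smoothing.* Replace the c.d.f.s $F_0$ and $F_1$ by their Bernstein polynomials on $[\underline v,1]$, of a common high degree. The derivative of a Bernstein polynomial is an average of difference quotients. So this linear, positive operation preserves the density bounds, the inequality $f_1\ge f_0/2$, the strict ordering, and $\|F_1-F_0\|\le\kappa$.

By Lemma 1, $T(\cdot)$ is bounded on $\mathcal D$, so Proposition 1 makes $\Pi$ uniformly continuous there. For a high enough degree, we therefore have $F_1-F_0\ge\gamma$ on $Q$ and

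$$|\Pi(F_\alpha)-\Pi(G_{\theta(\alpha)})|\le2\kappa\quad\text{for all }\alpha\in[0,1].\tag{13}$$

Proposition 1 also gives $T(F_0)\le T$. For large $T$, we have $\underline vf_1(\underline v)\le\underline v\bar d<1$.

Take $\kappa$ small relative to $c_0\pi_*$. Then (2), (12) and (13) give $c=c(\delta)\in(0,1)$ such that, for every $\alpha\ge2\sqrt w$,

$$\Pi(F_\alpha)\ge(1+c)\Pi(F_0),\quad\text{and}\quad\pi_n\ge(1+c)\Pi(F_0)\text{ whenever }\hat F_n=F_\alpha.\tag{14}$$

*Step 4: beliefs.* The likelihood ratio of $F_\alpha$ to $F_0$ after $n$ negotiations is

$$L_n(\alpha)=\prod_{i<n}(1-\alpha+\alpha r_i),$$

where $r_i\ge1/2$ is the ratio of the probabilities of outcome $i$ under $F_1$ and $F_0$. In each negotiation, the probabilities of immediate acceptance under $F_\alpha$ and $F_0$ differ by at least $\alpha\gamma$. The Hellinger affinity of the two outcome distributions is thus at most $\sqrt{1-\alpha^2\gamma^2}$. Iterating conditional expectations,

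$$E\sqrt{L_n(\alpha)}\le\exp(-n\alpha^2\gamma^2/2).\tag{15}$$

The posterior on $F_1$ is $\alpha_n=L_n(1)/(1+L_n(1))\le\sqrt{L_n(1)}$, which gives (a). Also, $\alpha_n\ge2^{-n-1}\ge2\sqrt w$ whenever $(n+2)\log2\le2^{N-1}$. Since $N-T$ is constant, (14) gives (b) after reducing $c$. ■

**Proof of Proposition 4:** Now $\hat F_n=F_{\alpha_n}$, where $\alpha_n$ is the posterior mean of $\alpha$. The ratio $L_n(\alpha)/(1-\alpha)^n$ is nondecreasing. So the posterior stochastically dominates the Beta$(1,n+1)$ distribution, and $\alpha_n\ge1/(n+2)$. This is at least $2\sqrt w$ when $n+2\le\frac12\exp(2^{N-1})$, and (14) gives (b).

For (a), note that $\log L_n$ is concave, $L_n(0)=1$ and $\int_0^1L_n\ge1/(n+1)$. If $a\in(0,1]$ and $L_n(a)\le1$, then $L_n\le L_n(a)$ on $[a,1]$. In all cases, the posterior mass of $[a,1]$ is therefore at most

$$\min\{1,(n+1)L_n(a)\}\le\sqrt{(n+1)L_n(a)}.$$

By (15), $E\alpha_n\le a+\sqrt{n+1}\,e^{-na^2\gamma^2/2}$, and this bound is trivial for $a>1$. Taking $a=\gamma^{-1}\sqrt{2\log(n+1)/n}$ gives (a).

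Finally, by (14), an estimator with the stated accuracy would distinguish $\alpha=0$ from $\alpha=2\sqrt w$ with both error probabilities at most $1/3$. The two sample distributions would then be at least $1/3$ apart in total variation. Their distance is at most $2n\sqrt w$, so $n\ge\frac16\exp(2^{N-1})$. Reducing $c$ completes the proof. ■

**Proof of Proposition 5:** We change the choice of $N$ and $X$ in Step 1 so that (12) becomes

$$|V(X)/R(X)-\sqrt2|\le\xi/2\quad\text{for all }\theta\in[\sqrt w,1/2].\tag{16}$$

We first fix a small $s$ and then take $N$ large. All $O(\cdot)$ constants depend at most on $\xi$.

*The chords meet.* For $\delta\ge0.9$, (11) gives $\omega_j\le\delta^2/36$ for $j\le N-4$. Also, $z_{N-5}\ge y_{N-5}/2\to\infty$. Since $t'\to1/(1+s)$, for large $N$ every $z\ge z_{N-5}$ satisfies $\delta t'(z+)\ge3/4$ and

$$h(z)=sz(1+O(s)),\qquad t(z)=z(1+O(s)),\qquad R(z)=\tfrac12z^2(1+O(s)).\tag{17}$$

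Consider a chord in this range. If $\omega\le1$, it is short, and Lemma 5(i) gives $\frac43\sqrt\omega\le\omega^+\le4$. Moreover, $z'\le\hat z\in C^+$, so either $z'\in C^+$ or $C^+$ lies strictly to the right of $C$. If $1<\omega\le4$, apply (8) at $x=z'$, where $d+h=\lambda$ and $0<d\le3\lambda/4$. The lower bound is positive, so $z'\in C^+$.

Let $k$ be the first index with $z_k'\in C_k^+$. All earlier chords are short, $C_1,\dots,C_k$ are disjoint, and $\omega_k\le4$. If $k>N+4$, then (11) would give $\omega_{N+1}\ge1/8$. Three uses of $\omega^+\ge\frac43\sqrt\omega$ would then give $\omega_{N+4}>1$, a contradiction. So $|k-N|\le4$. Since $y_k\in C_k$, (17) gives $z_k=y_N(1+O(s))$.

*Continuation above the meeting point.* Put $\zeta_k=z_k$. For $j\ge k$, redefine

$$\ell_{j+1}(x)=h(\zeta_j)(x-\zeta_j)+\delta\ell_j(x),$$

and let $\zeta_{j+1}$ be the point where $\ell_{j+1}$ crosses $\ell_j$. Write $\beta_j$ for the slope of $\ell_j$, and $r_j=\ell_j(\zeta_j)$. Then

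$$\zeta_{j+1}-\zeta_j=\frac{r_j}{\phi(\zeta_j)-\beta_j},\qquad r_{j+1}-r_j=\beta_j(\zeta_{j+1}-\zeta_j),\qquad\beta_{j+1}-\beta_j=\varepsilon(\phi(\zeta_j)-\beta_j).\tag{18}$$

The difference $\ell_{k+1}-\ell_k$ is negative at $z_k$ and nonnegative at $z_k'$. So $\zeta_{k+1}\le z_k'$ and $\beta_k<\phi(\zeta_k)$. By induction, $\beta_j<\phi(\zeta_j)$ for all $j$, all three sequences increase, and $\zeta_j\to\infty$.

Let $V$ be the function of Lemma 6 on $[1,\zeta_{k+1}]$, and let $V=\ell_j$ on $[\zeta_j,\zeta_{j+1}]$ for $j\ge k$. It is convex and satisfies (V2). We verify (V1) below, after bounding the steps $\zeta_{j+1}-\zeta_j$.

*The limiting equation.* By (17), the vector $(\zeta_j/z_k,\ r_j/z_k^2,\ \beta_j/z_k)$ starts within $O(s)$ of $(1,\frac12,1)$. By (18), while it stays in a bounded set, its increment at $(\zeta,r,\beta)$ is

$$s\,(r/\zeta,\ \beta r/\zeta,\ \zeta)+O(s^2).$$

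This is an Euler scheme with step $s$. On bounded time intervals, it stays within $O(s)$ of the solution of the corresponding differential equation. That solution satisfies $dr/d\zeta=\beta$ and $d\beta/d\zeta=\zeta^2/r$. In terms of $W=2r/\zeta^2$, as a function of $\nu=\log\zeta$,

$$W''+3W'+2W-4/W=0,\qquad W(0)=1,\quad W'(0)=0.$$

The quantity $\frac12(W')^2+W^2-4\log W$ starts at 1 and has derivative $-3(W')^2$. Hence $1\le W<2$, and $W\to\sqrt2$ by LaSalle's invariance principle. Choose $\nu_0$ such that $|W-\sqrt2|\le\xi/4$ on $[\nu_0,\infty)$.

The time derivative of $\nu$ is $W/2\ge1/2$, so $\nu$ reaches $\nu_0+2$ in bounded time. For small $s$ and all $x,\zeta_j\in[z_k,Z]$, where $Z=e^{\nu_0+1}z_k$, we conclude that

$$V(x)/R(x)=W(\log(x/z_k))+O(s),\qquad\zeta_{j+2}-\zeta_j\le4h(\zeta_j).\tag{19}$$

*Verification of (V1) below $Z$.* If $y<\zeta_k$, Lemma 6 gives $\Lambda_y^V\le V$ on $[y,\zeta_{k+1}]$. This line is flatter than $\ell_{k+1}=\Lambda^V_{\zeta_k}$, so it remains below $V$ afterwards.

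If $y\in[\zeta_j,\zeta_{j+1})$, then (9), (19) and $1-\delta u\le1/4$ give $\Lambda_y^V\le\ell_{j+1}\le V$ on $[y,\zeta_{j+2}]$. This line is flatter than $\ell_{j+2}$, so it too remains below $V$. By Lemma 3, $V$ is the value function on $[1,Z)$.

*Conclusion.* Let $M=\lceil(\nu_0+\frac12)/s\rceil$, $N=T-M-2$ and $X=y_{N+M}=y_{T-2}$. By (17), $\log(X/z_k)=\nu_0+\frac12+O(s)$, uniformly in $\theta$. For small $s$, (19) then yields (16).

Steps 2–4 and the proof of Proposition 4 now apply unchanged, because $T-N$ depends only on $\delta$ and $\xi$. Taking $\kappa$ small relative to $\xi\pi_*$, (2), (13) and (16) give $|\pi_n/\Pi(F_0)-\sqrt2|\le\xi$ whenever $\alpha_n\ge2\sqrt w$. ■
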